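# Only So Many Users Stay Apart: The Capacity of Low-Temperature Contrastive Learning with User Masking

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The recommendation method UCLR uses contrastive learning to give all users, active or not, well separated embeddings. It replaces a fraction $q$ of the $n$ users by the zero vector, contrasts the two views, and learns one temperature per user. We determine how many users its full-batch loss can keep apart when the temperature floor is small. For fixed $q$ and large latent dimension $d$, the answer is governed by the size $K$ of the largest spherical code in $\mathbb R^{d-1}$ with inner products at most $1-q/2$.

Let $t$ lie between a temperature-dependent floor and order $d^{-2}$. With unconstrained features and distinct users, every global minimizer keeps at least $\min\{n,K\}/\mathrm{poly}(d)$ and at most $\mathrm{poly}(d)K\log(1/t)$ users at cosine distance $t$ or more from the encoding of zero. For $q$ below an absolute constant, the logarithm is attained when there are enough users, so interchangeable users receive exponentially unequal separations. We also bound the spread of every approximate stationary point of an autoencoder with trainable biases and comparable latent norms. For equal norms, the threshold is again $K$.

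## CCS CONCEPTS

• **Theory of computation → Machine learning theory**; • **Information systems → Recommender systems**.

## KEYWORDS

Contrastive learning, Representation collapse, Spherical codes

## 1 INTRODUCTION

Recommendation models tend to represent frequent users better than occasional ones. UCLR [1] addresses this problem by passing pretrained user embeddings through a contrastive autoencoder with individualized temperatures. The aim is a latent space in which every user is separated from the others. The accompanying theorem concerns the time needed to reach a stationary point, and does not describe the embeddings found there.

One design choice turns out to determine those embeddings. Most masking schemes hide some coordinates of an input, whereas UCLR replaces an *entire user* by zero. All masked users therefore have the same latent direction, which we call the *token*. Each user is attracted to the token, which is sometimes its positive sample, and repelled by its nearest neighbors. As users are added, their mutual distances shrink and the attraction takes over.

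This leads to the question studied here: "*If the convergence guarantee were strengthened all the way to global optimality, how many users could the loss keep apart?*" For fixed mask ratio, large dimension and a small temperature floor, we obtain the following answers.

- **Capacity.** With unconstrained features and distinct users, we count the separated users at every global minimizer, up to factors polynomial in the dimension and logarithmic in the resolution. The count saturates at the size $K$ of a specific spherical code (Theorem 1).
- **Unequal embeddings.** For sufficiently small mask ratios, the logarithmic factor is necessary. Given enough users, every minimizer arranges them in shells that shrink geometrically toward the token (Theorem 2).
- **Stationary points.** Beyond a corresponding capacity, every sufficiently accurate stationary point concentrates on the axis of the token. This holds for autoencoders with trainable biases and comparable latent norms, with the reconstruction loss included (Theorem 3).

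In every dimension, we also show that global minimizers place a user next to the token whenever two other users share its pretrained embedding (Proposition 4).

## 2 RELATED WORK

Two lines of research are closest to our results.

### 2.1 Geometry of Contrastive Learning

Wang and Isola [2] explain contrastive learning through alignment and uniformity. Wang and Liu [3] relate low temperatures to hard negatives and more uniform embeddings. Packing problems arise for worst-case negatives in Robinson et al. [4] and for zero-temperature cross-entropy in Jiang et al. [5]. Cai et al. [6] study the large-batch limit at low temperature. We keep the population finite and show that a shared positive view limits how many points are packed at each scale.

The loss of [1] omits the positive pair from its denominator, as in Yeh et al. [7], and adapts the individualized temperatures of Qiu et al. [8].

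### 2.2 Representation Collapse

Fang et al. [9] establish minority collapse with unconstrained features, and Nguyen et al. [10] give a threshold for it in contrastive learning. There the inequality comes from class imbalance. In Theorems 1 and 2 the objective is symmetric in the users.

Xuan et al. [11] explain collapse under hard negative mining through the gradient. Xu et al. [12] hypothesize that it occurs for the triplet loss when the samples greatly outnumber the dimensions. For the masked loss, we prove a threshold and locate it up to polynomial and logarithmic factors. We know of no earlier result that gives this threshold or the geometric shells.

Our proofs borrow the Caro–Wei inequality [13] and the classical volume and cap-averaging arguments for spherical codes [14].

## 3 METHODOLOGY

This section defines the model and states the results. Appendix A contains the proofs.

### 3.1 Problem Formulation

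Users $1,\dots,n$ have nonzero pretrained embeddings $E_i$. An encoder maps $E_i$ to $z_i\in\mathbb R^d\setminus\{0\}$ and maps zero to $z_0\ne0$. Put $e_i=z_i/\|z_i\|$, so that $e_0$ is the token. Write

$$D(x,y)=1-\langle x,y\rangle,\qquad D_i=D(e_i,e_0).$$

A uniformly random set of $qn$ users is masked, where $0<q<1$ and $qn\ge2$ is an integer. Let $e_k'=e_0$ if user $k$ is masked, and $e_k'=e_k$ otherwise. With cosine similarity, the expectation of the loss in Eq. (3) of [1] is

$$L_i=qD_i+\mathbb E[\tau_i\log Z_i],\qquad Z_i=\sum_{k\ne i}\exp\left(-D(e_i,e_k')/\tau_i\right).\tag{1}$$

The objective is $F=\frac1n\sum_iL_i$, with $\tau_i\in[\tau_0,\tau_\infty]\subset(0,1]$. We consider two models.

**Free model.** Minimize $F$ over the temperatures and all unit vectors $e_0,\dots,e_n$, subject to $e_i=e_k$ whenever $E_i=E_k$. This describes an unrestricted autoencoder. Reconstruction does not constrain the directions, because distinct inputs can be given distinct latent norms.

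**Network model.** The encoder ends by adding an unconstrained bias $b$. The decoder begins with a layer $z\mapsto Wz+b'$, where $b'$ is unconstrained. The objective is $F$ plus a reconstruction loss depending on the decoder outputs. As in [1], a point is *$\epsilon$-stationary* if the gradient exists and is within distance $\epsilon$ of the negative normal cone of the constraints.

We measure separation by

$$N(t)=\#\{i:D_i\ge t\},\qquad S=\frac1n\sum_{i=1}^n\left(1-\langle e_i,e_0\rangle^2\right).$$

Let $A(s)$ be the largest number of unit vectors in $\mathbb R^{d-1}$ with pairwise $D\ge s$. Define

$$K=A(q/2),\qquad t_0=\tau_0\left(\log n+\frac2q\right),\qquad t_*=\frac{q}{16d(d+1)}.$$

Call $t$ *admissible* if $2dt_0/q\le t\le t_*$. The positive constants $c,C,d_0$ depend only on $q$, and also on $\kappa$ in Theorem 3.

### 3.2 Capacity of Global Minimizers

**Theorem 1.** *Let $d\ge d_0$, let the $E_i$ be distinct, and let $t$ be admissible. Every global minimizer of the free model satisfies*

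$$c\,d^{-2}\min\{n,K\}\le N(t)\le C\,d^2K\log(1/t).$$

*If also $n\ge d^3$, then $S\ge c\,d^{-4}\min\{1,K/n\}$.*

*Remark 1.* The distance to the token also measures separation from other users. Let $m_i=\mathbb E\min_{k\ne i}D(e_i,e_k')$ be the expected distance to the hardest negative. We prove that every global minimizer satisfies

$$qD_i-t_0\le m_i\le D_i.\tag{2}$$

Since $K$ is exponential in $d$ (Lemma 1), the polynomial factors in Theorem 1 are of lower order.

### 3.3 Exponentially Unequal Embeddings

**Theorem 2.** *There is an absolute constant $q_0>0$ such that, if $q\le q_0$, every minimizer in Theorem 1 satisfies*

$$N(t)\ge c\,d^{-3}\min\{n,K\log(1/t)\}.$$

*Remark 2.* Sort the distances as $D_{(1)}\ge D_{(2)}\ge\cdots$. For $q\le q_0$ and $d^3K\le j\le cd^{-3}n$, the two theorems give

$$\exp(-Cd^3j/K)\le D_{(j)}\le\exp\left(-cj/(d^2K)\right),$$

provided the left side is at least $2dt_0/q$. Separation thus decays exponentially with rank, although the loss treats all users alike.

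### 3.4 Capacity of Stationary Points

For $\kappa\ge1$, let $\omega(s)=(\kappa-1)\sqrt{2s}+(3\kappa-1)s$, and let $s_\kappa>0$ solve $\omega(s_\kappa)=q$. In particular, $s_1=q/2$.

**Theorem 3.** *Consider an $\epsilon$-stationary point of the network model at which $M/\kappa\le\|z_i\|\le M$ for all users $i$. Put $\bar\epsilon=\epsilon\big(M\sqrt{1+\|W\|^2}+\sqrt n\big)$. If $d\ge d_0$, then*

$$S\le Cd^2\log\frac8{\tau_0}\left(\frac{A(s_\kappa)}n+\tau_0\right)+Cd\,\bar\epsilon.$$

*If the $E_i$ take only $T$ distinct values, then for every $d\ge2$,*

$$S\le C\left(T/n+\tau_0\log(2T)+\bar\epsilon\right).$$

*Remark 3.* A free minimizer is an exact stationary point for a lookup-table encoder with unit latents and zero reconstruction loss. By Theorem 1, the term $K/n$ obtained for $\kappa=1$ is therefore optimal up to a factor $O(d^6\log(8/\tau_0))$, when $n\ge K$ and an admissible $t$ exists.

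*Remark 4.* The appendix of [1] replaces the sum in $Z_i$ by an average. This preserves the network gradients but drives the temperatures upward, whereas (1) drives them downward. For that variant, or any other temperature rule, Theorem 3 holds with $\tau_\infty$ in place of $\tau_0$. It is then informative only for small $\tau_\infty$.

### 3.5 Users with Shared Histories

**Proposition 4.** *Let $d\ge2$. At every global minimizer of the free model, a user whose pretrained embedding is shared by at least two other users has $D_i\le t_0/(q-q^2)$.*

## 4 IMPLICATIONS FOR UCLR

**Can better optimization separate all users?** Beyond the capacity, it cannot when the temperature floor is small. Theorem 1 already grants an unrestricted encoder, optimal individual temperatures and exact global minimization.

**Which users are exposed?** At a global minimizer of the pretraining loss in Eq. (2) of [1], identical histories give identical embeddings. To see this, fix the item embeddings. Each user minimizes a strictly convex function of its score differences plus a positive multiple of $\|E_i\|$. Two minimizers must have the same score differences and hence the same norm. Their midpoint would be better unless they coincide.

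There are at most $(V+1)^k$ histories with at most $k$ interactions among $V$ items. Proposition 4 thus applies to all but $2(V+1)^k$ of the users with such short histories.

**What happens at the reported scale?** Take $d=32$, $\tau_0=10^{-5}$, about 26,500 users, and the illustrative ratio $q=0.3$ from [1]. Lemma 1 gives $K>6\times10^7$, so those experiments are below capacity. Proposition 4 still applies, and gives the affected users cosine similarity above $0.999$ with the token. Our results concern the angular geometry of the full-batch loss. They make no claim about recommendation accuracy after finetuning.

## 5 CONCLUSION

At low temperature, masking entire users limits the number that the contrastive loss keeps apart at a given resolution. In high dimension, one spherical code size governs both the free minimizers and the stationary points with equal latent norms. For small mask ratios, the number of separated users is determined up to polynomial factors in $d$. The constant $q_0$ in our proof is small, and we have not proved that the logarithmic factor is necessary for every $q$.

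## A CAPACITY ANALYSIS

### A.1 Notation

On the unit sphere, $\sqrt D$ is a metric, and $\theta^2/5\le D\le\theta^2/2$ for points at angle $\theta$. Put $u_i=\sqrt{1-\langle e_i,e_0\rangle^2}$, so that $u_i^2=D_i(2-D_i)$. Any $j$ specified users are all masked with probability at most $q^j$.

Let $p_{ik}=\exp(-D(e_i,e_k')/\tau_i)/Z_i$, and let $\mathcal H_i\in(0,\log n]$ be the entropy of $(p_{ik})_{k\ne i}$. Direct calculation gives

$$\sum_kp_{ik}D(e_i,e_k')=-\tau_i\log Z_i+\tau_i\mathcal H_i,\qquad \frac{\partial F}{\partial\tau_i}=\frac{\mathbb E\mathcal H_i}{n}.\tag{3}$$

Hence every global minimizer has $\tau_i=\tau_0$ for all $i$. The token is always among the negatives, so

$$m_i\le D_i,\qquad L_i\ge qD_i-m_i\ge-D_i.\tag{4}$$

### A.2 Technical Lemmas

The following lemmas are proved in Section A.6.

**Lemma 1.** *For $d\ge3$ and $0<s\le1/2$,*
$$(2s)^{-(d-2)/2}\le A(s)\le\big(1+\sqrt{2/s}\big)^{d-1}.$$
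*For large $d$, if $(1-2/d)s'\le s\le s'$, then $A(s)\le CA(s')$.*

**Lemma 2.** *Fix a graph on the users with independence number at most $P$. If $X_i$ counts the unmasked neighbors of $i$, then $\sum_i\mathbb E[1/(1+X_i)]\le P/(1-q)$.*

**Lemma 3.** *Fix $s\in(0,1/2]$, let $d$ be large, and put $\sigma=(1-1/d)s$. For every configuration and every $\zeta\in(0,1]$, there is a graph on the users with independence number $O_s\big(d\log(8/\zeta)A(s)\big)$ in which every neighbor $k$ of $i$ satisfies*
$$D(e_i,e_k)\le\max\{\sigma u_i^2,\zeta\}.$$

### A.3 Proof of Theorem 1 and Proposition 4

Fix a global minimizer. We compare it with configurations in which some users have been moved.

**Lemma 4.** *Move each user $j$ of a set $J$ to a point $y_j$. Consider the users $i\notin J$ with $D(e_i,y_j)\ge D_i$ for all $j\in J$. The total loss of any set of these users rises by at most $2\tau_0|J|/q$.*

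*Proof.* At least $qn-1\ge qn/2$ terms of $Z_i$ equal $e^{-D_i/\tau_0}$. The move introduces at most $|J|$ new terms, none larger than this. So $L_i$ rises by at most $2\tau_0|J|/(qn)$. ∎

**Moving users to the token.** Move all users with a given pretrained embedding to $e_0$. Their losses were equal before the move, and are at most $\tau_0\log n$ afterward. Optimality and Lemma 4 give $L_i\le t_0$. Together with (4), this proves (2).

If two other users share the embedding of $i$, its hardest negative is at distance zero unless both are masked. Thus $m_i\le q^2D_i$, and (2) proves Proposition 4.

**Upper bound.** Apply Lemma 3 with $s=q/2$ and $\zeta=qt/2$. If $D_i\ge t$, every neighbor of $i$ is within distance $(1-1/d)qD_i$, since $u_i^2\le2D_i$. By (2),

$$qD_i-t_0\le m_i\le(1-1/d)qD_i+D_i\Pr(X_i=0).$$

Admissibility gives $\Pr(X_i=0)\ge q/(2d)$. By Lemma 2, these probabilities sum to at most $CdK\log(1/t)$. The upper bound follows.

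**Lower bound.** Put $K'=A((1+1/d)q/2)$. Lemma 1 gives $cK\le K'\le K$.

**Lemma 5.** *Let the $E_i$ be distinct and $d\ge d_0$. Let $\rho\in(0,\pi/2)$ satisfy $h:=1-\cos\rho\le1/(d+1)$ and $\gamma:=qh/(2d)\ge8t_0$. Call a user* inner *if $D_i<\gamma/8$. Suppose that $|J|\le K'$ and that $J$ contains every non-inner user at angle less than $2\rho$ from $e_0$. Then $J$ can be moved to points at angle $\rho$ from $e_0$ so that*

$$\sum_{j\in J}D_j\ge\tfrac78\gamma|J|-\Delta.\tag{5}$$

*Here the $D_j$ are the original distances, and $\Delta$ is the total increase in the loss of the non-inner users outside $J$.*

*Proof.* Use the points $y_j=\cos\rho\,e_0+\sin\rho\,\xi_j$, where the $\xi_j\perp e_0$ belong to a code defining $K'$. Their pairwise distances are at least

$$qh(1-h/2)(1+1/d)\ge qh+\gamma.$$

The token and the unmoved non-inner users are at distance at least $h$ from each $y_j$. The unmoved inner users are at distance at least $(\sqrt h-\sqrt{\gamma/8})^2$. For large $d$, both quantities are at least $qh+\gamma$.

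Each moved user therefore has new loss at most $-\gamma+\tau_0\log n$. Its old loss was at least $-D_j$, by (4). Lemma 4 applies to the unmoved inner users. Optimality now gives

$$0\le|J|(-\gamma+t_0)+\sum_{j\in J}D_j+\Delta,$$

which implies (5). ∎

Take $h=1/(d+1)$, so that $\gamma/8=t_*$, and put $n_1=\min\{n,K'\}$. If $N(t_*)<n_1$, choose $J$ of size $n_1$ containing all non-inner users. Then $\Delta=0$, and (5) yields

$$2N(t_*)+\gamma n_1/8\ge7\gamma n_1/8.$$

In either case, $N(t)\ge N(t_*)\ge3\gamma n_1/8\ge cd^{-2}\min\{n,K\}$.

**The bound on $S$.** Suppose that $j\ge1$ users satisfy $D(e_i,-e_0)<q/8$. Their pairwise distances are below $q/2$, and each has $D_i\ge1$. By (2),

$$q-t_0\le q/2+2q^{j-1}.$$

Since $t_0\le q/4$, this gives $j\le C$. Every other user counted by $N(t_*)$ has $u_i^2\ge t_*$. Hence $nS\ge t_*(N(t_*)-C)$. When $n\ge d^3$ and $d$ is large, $N(t_*)\ge cd\ge2C$, which finishes the proof. ∎

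### A.4 Proof of Theorem 2

We will apply Lemma 5 at many scales. The difficulty is that inserting points at a small angle $\rho$ gains order $\rho^2$ per point, but can cost a distant user order $\rho$. We show that users at the intermediate scales make this cost unlikely to be incurred.

Call users with $D_i<t$ *core* users. We may assume that there are at least $K$ of them. Otherwise $N(t)\ge n/2$ if $n\ge2K$, and Theorem 1 suffices if $n<2K$. Theorem 1 also suffices if $t>d^{-12}$, so assume $t\le d^{-12}$.

Put $r_*=d^2\sqrt t$. Say that scale $r$ is *covered* if every point $y$ with $\angle(y,e_0)\ge r$ has a user at angle less than $\angle(y,e_0)/4$ from it. Scales above $\pi$ are covered vacuously.

**Lemma 6.** *Let $q\le1/4$, $d\ge8$ and $\rho\ge r_*/8$. Suppose that scale $64\rho$ is covered and that $\angle(y,e_0)\le8\rho$. Move any set of users to points within angle $\rho$ of $y$. Then the total loss of the unmoved users at angle at least $2\rho$ from $y$ rises by at most $C_0^d\rho^2$, where $C_0\ge1$ is absolute.*

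*Proof.* Consider such a user $i$, with $R=\angle(e_i,y)\in[2^\ell\rho,2^{\ell+1}\rho)$ and $\ell\ge1$. Every new point is at angle at least $R-\rho$ from $e_i$. Call another user a *guard* of $i$ if its original position is within angle $R-3\rho/2$ of $e_i$.

The new $Z_i$ is at most the old $Z_i$ plus the new terms. In distance $D$, a guard is closer than every new point by at least $1-\cos(\rho/2)\ge\rho^2/20$. Also, $\rho^2\ge d^4t/64\ge40\tau_0\log n$. If some guard is unmasked, $Z_i$ therefore grows by a factor at most $1+1/n$. These events contribute at most $\tau_0\le\rho^2$ in total.

If all guards are masked, we use $Z_i\ge e^{-D_i/\tau_0}$ and $\angle(e_i,e_0)\le R+8\rho$. The increase in $\tau_0\log Z_i$ is then at most

$$\tau_0\log(2n)+\int_{R-\rho}^{R+8\rho}\theta\,d\theta=O(2^\ell\rho^2).$$

It remains to count guards. By a volume bound, the annulus with index $\ell$ can be partitioned into at most $C_1^d$ cells of angular diameter at most $2^{\ell-2}\rho$, with $C_1$ absolute. Users in the same cell guard one another, since $R/4\le R-3\rho/2$.

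For each integer $j$ with $6\le j\le\ell-2$, take the point at angle $2^j\rho$ from $e_0$ on a shortest arc toward $e_i$. Coverage supplies a user within angle $2^{j-2}\rho$ of this point. Its angle from $e_i$ is at most

$$R+8\rho-\tfrac34\,2^j\rho\le R-40\rho,$$

so it is a guard. These guards are distinct, because their angles from $e_0$ lie in the disjoint intervals $[\frac34 2^j\rho,\frac54 2^j\rho]$. They are at angle less than $2^\ell\rho$ from $y$, and so lie outside the annulus.

A user whose cell holds $k$ users thus has at least $k-1+(\ell-7)_+$ guards. Since $kq^{k-1}\le1$, the total increase is at most

$$\rho^2+O(C_1^d\rho^2)\sum_{\ell\ge1}2^\ell q^{(\ell-7)_+}\le C_0^d\rho^2.\qquad∎$$

**Lemma 7.** *If $q\le q_0$ and $d\ge d_0$, then scale $r_*$ is covered.*

*Proof.* Otherwise there is $r\ge r_*$ such that $2r$ is covered and $r$ is not. Some point $y$, at angle $8\rho\in[r,2r)$ from $e_0$, then has no user at angle less than $2\rho$. Lemma 6 applies, and accounts for all unmoved users.

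Put $a=16\sqrt q$, and take $q_0\le1/256$ so that $a\le1$. The area of a cap of angle $\rho$ is proportional to $\int_0^\rho\sin^{d-2}\theta\,d\theta$. Since $\theta/2\le\sin\theta\le\theta$ here, a maximal $a\rho$-separated set within angle $\rho$ of $y$ has at least $(2a)^{-(d-1)}$ points. Also, $K\ge q^{-(d-2)/2}$ by Lemma 1. Choose the absolute constant $q_0$ so that both numbers exceed $\lceil(2C_0)^d\rceil$ for all $d\ge8$.

Move $\lceil(2C_0)^d\rceil$ core users to such points. Each had loss at least $-t$. Each is now within angle $9\rho$ of the token, and at angle at least $a\rho$ from all its negatives. Its new loss is at most

$$\tfrac{81}2q\rho^2-\tfrac{256}5q\rho^2+\tau_0\log n\le-10q\rho^2+t.$$

As $\rho^2\ge d^4t/64$, each moved user gains at least $q\rho^2$ for large $d$. The total loss changes by at most

$$-(2C_0)^dq\rho^2+C_0^d\rho^2<0,$$

contradicting optimality. ∎

Now fix $h\in[d^4t,1/(d+1)]$, with $\rho$ and $\gamma$ as in Lemma 5. Then $\rho\ge r_*$ and $\gamma/8\ge t\ge t_0$, so all core users are inner. Let $\mathcal O_h$ be the set of non-inner users at angle less than $2\rho$ from $e_0$. Their distances $D_i$ lie in $[qh/(16d),4h]$.

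If $|\mathcal O_h|<K'$, add core users to obtain a set $J$ of size $K'$. Lemmas 6 and 7 give

$$\Delta\le5C_0^dh\le K'\gamma/4,$$

where the second inequality holds for large $d$ because $K'\ge c(2C_0)^d$. By (5),

$$4h|\mathcal O_h|+K'\gamma/8\ge5K'\gamma/8.$$

In either case, $|\mathcal O_h|\ge qK'/(16d)$.

Take $h=d^{-2j}$ for $j=1,2,\dots$, as long as $h\ge d^4t$. The sets $\mathcal O_h$ are disjoint when $d>64/q$, and all their users are counted by $N(t)$. Since $t\le d^{-12}$, there are at least $\log(1/t)/(4\log d)$ such sets. Hence

$$N(t)\ge\frac{cK\log(1/t)}{d\log d},$$

which proves the theorem. ∎

### A.5 Proof of Theorem 3

Let $H=\frac1n\sum_i\mathbb E\sum_kp_{ik}D(e_i,e_k')$. We first bound $S$ in terms of $H$, and then $H$ in terms of $S$.

**Stationarity in the biases.** Vary $(b,b')$ in the direction $(Me_0,-MWe_0)$, whose norm is at most $\beta=M\sqrt{1+\|W\|^2}$. The decoder outputs and the token do not change.

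Write $v_x=\langle x,e_0\rangle$. A user at $x=e_i$ moves with velocity $\dot x=a_x(e_0-v_xx)$, where $a_x=M/\|z_i\|\in[1,\kappa]$. The same formula holds for the token with $a_{e_0}=1$. Thus $\dot D_i\le-u_i^2$. For $x=e_i$, $y=e_k'$ and $D=D(x,y)$,

$$-\dot D=(a_x-a_y)(v_y-v_x)+(a_xv_x+a_yv_y)D.$$

Decomposing $y$ along $x$ and $x^\perp$ gives $|v_y-v_x|\le u_i\sqrt{2D}+D$. For any $\sigma>0$, it follows that

$$-\dot D\le(\kappa-1)u_i\sqrt{2D}+(3\kappa-1)D\le\omega(\sigma)u_i^2+\omega'(\sigma)(D-\sigma u_i^2).$$

The last step uses $u_i\sqrt{2D}\le\sqrt{\sigma/2}\,u_i^2+D/\sqrt{2\sigma}$. Stationarity gives $\dot F\ge-\epsilon\beta$. Differentiating (1), we obtain

$$(q-\omega(\sigma))S\le\omega'(\sigma)(H-\sigma S)+\epsilon\beta.\tag{6}$$

**Stationarity in the temperatures.** The direction $\tau_0\mathbf 1-\boldsymbol\tau$ is feasible and has norm at most $\sqrt n$. By (3),

$$\frac1n\sum_i(\tau_i-\tau_0)\mathbb E\mathcal H_i\le\epsilon\sqrt n.\tag{7}$$

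Take a graph with independence number at most $P$ in which neighbors satisfy $D(e_i,e_k)\le\sigma u_i^2+\tau_0$. If $X_i\ge1$, then

$$-\tau_i\log Z_i\le\sigma u_i^2+\tau_0-\tau_i\log X_i.$$

If $X_i=0$, then $-\tau_i\log Z_i\le2$. In both cases,

$$-\tau_i\log Z_i+\tau_0\mathcal H_i\le\sigma u_i^2+\tau_0+\frac2{1+X_i}+\tau_0\log\frac{2n}{1+X_i}.\tag{8}$$

Average (8) over users and masks. Using (3), (7), Lemma 2 and Jensen's inequality, we find

$$H-\sigma S\le\frac{2P}{(1-q)n}+\tau_0\left(1+\log\frac{2P}{1-q}\right)+\epsilon\sqrt n.\tag{9}$$

**Choice of the graph.** Apply Lemma 3 with $s=s_\kappa$ and $\zeta=\tau_0$. Then $\omega(\sigma)\le q\sqrt{1-1/d}$, so $q-\omega(\sigma)\ge q/(2d)$. Moreover, $\omega'(\sigma)\le C$, and we may take $P=Cd\log(8/\tau_0)A(s_\kappa)$. Lemma 1 gives $\log P\le Cd\log(8/\tau_0)$. Substituting (9) into (6) proves the first claim.

For the second claim, join users with equal pretrained embeddings, and take $P=T$ and $\sigma=s_\kappa/2$.

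For Remark 4, take $\zeta=\tau_\infty$. The same two cases bound $-\tau_i\log Z_i+\tau_i\mathcal H_i$ by the right side of (8) with $\tau_\infty$ in place of $\tau_0$, so (7) is not needed. ∎

### A.6 Proof of Technical Lemmas

**Lemma 1.** Let $\cos\theta=1-s$. The caps of angle $\theta$ around a maximal code cover the sphere. Each has normalized area at most $\sin^{d-2}\theta\le(2s)^{(d-2)/2}$, which gives the lower bound. Open Euclidean balls of radius $\sqrt{s/2}$ around the codewords are disjoint and lie in a ball of radius $1+\sqrt{s/2}$. This gives the upper bound.

For the last claim, put $a=\sqrt{2/d}$. The normalized area of the cap $\{x_1\ge a\}$ tends to $\Pr(\mathcal N(0,1)\ge\sqrt2)>0$. Some rotation therefore places a constant fraction of an optimal code for $A(s)$ in this cap. On the cap, the map

$$(x_1,x_\perp)\longmapsto\frac{\big(\sqrt{x_1^2-a^2},\,x_\perp\big)}{\sqrt{1-a^2}}$$

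produces unit vectors. It multiplies $D$ by at least $1/(1-a^2)$, because $\sqrt{x_1^2-a^2}$ has derivative at least one. The image is a code with pairwise $D\ge s'$. ∎

**Lemma 2.** Let $g$ be the degree of $i$, and put $n'=(1-q)n$. The identity $\binom gj/(j+1)=\binom{g+1}{j+1}/(g+1)$ and Vandermonde's identity give

$$\mathbb E\frac1{1+X_i}=\sum_j\frac{\binom gj\binom{n-g}{n'-j}}{(j+1)\binom n{n'}}\le\frac{\binom{n+1}{n'+1}}{(g+1)\binom n{n'}}\le\frac1{(1-q)(g+1)}.$$

The Caro–Wei inequality states that $\sum_i1/(1+\deg i)$ is at most the independence number. Summing over $i$ proves the lemma. ∎

**Lemma 3.** Write $e_i=\tanh\lambda_i\,e_0+\operatorname{sech}\lambda_i\,\xi_i$, where $\xi_i\perp e_0$ is a unit vector and $\lambda_i\in[-\infty,\infty]$. Then $u_i=\operatorname{sech}\lambda_i$. Away from the poles,

$$D(e_i,e_k)=u_iu_k\big(\cosh(\lambda_i-\lambda_k)-1+D(\xi_i,\xi_k)\big),\qquad u_k\le e^{|\lambda_i-\lambda_k|}u_i.$$

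Put $\Lambda=\frac12\log(8/\zeta)$. A point in either cap $\{\pm\lambda\ge\Lambda\}$ is at distance at most $2e^{-2\Lambda}=\zeta/4$ from its pole. Distances within a cap are therefore at most $\zeta$. Make the users in each cap a clique.

Split $(-\Lambda,\Lambda)$ into $\lceil2\Lambda/w\rceil$ bands of width at most $w=\sqrt\sigma/(2d)$. Join two users in the same band if $D(\xi_i,\xi_k)<(1-1/d)\sigma$. For such a pair,

$$D(e_i,e_k)\le u_i^2e^w\big(w^2+(1-1/d)\sigma\big)\le\sigma u_i^2\,e^{1/(2d)}\left(1-\frac3{4d}\right)\le\sigma u_i^2.$$

An independent set has at most $2+\lceil2\Lambda/w\rceil A\big((1-1/d)^2s\big)$ users. Lemma 1 bounds this by $O_s\big(d\log(8/\zeta)A(s)\big)$. ∎
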